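# How Much Preconditioning Can Slow Down the Dual Block-Coordinate Forward-Backward Algorithm: Sharp Bounds for Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual block-coordinate forward-backward algorithm computes the proximity operator of a sum of composite convex functions. Each of its $J$ blocks carries a majorizing matrix, and tighter matrices are usually expected to give faster convergence. We determine how far this expectation can fail for the cyclic order, a constant step $\gamma\in\,]0,2[$ and $J\ge3$. Suppose that the dual objective is quadratic and that at least $L\log L$ sweeps are needed to reduce the error by the factor $e^{-L}$, with $L\geq 3$. Then tightening the matrices multiplies the number of sweeps by at most $C_\gamma J^2L^\theta$, where $\theta$ is explicit and equals $1-2/J$ for the unit step. This bound is attained, up to a factor depending only on $\gamma$, when the diagonal preconditioner of Abboud et al. is compared with no preconditioning. The loss is therefore unbounded already for three blocks. The proof relies on a sharp lower bound on the number of sweeps, which applies to each quadratic problem individually.

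**Keywords** Proximity operator · Duality · Block-coordinate approach · Preconditioning · Lower bounds · Numerical range

## 1 Introduction

Many restoration methods need the proximity operator of a sum of convex functions composed with linear operators. Abboud, Chouzenoux, Pesquet, Chenot and Laborelli [1] compute it by applying the block-coordinate forward-backward scheme of [4] to the dual problem. Block $j$ involves a linear operator $A_j$ and a matrix $B_j\succeq A_jA_j^\top$. They prove linear convergence under several conditions, with an unspecified rate, and they argue that weaker constraints on $B_j$ should improve performance [1, Sect. 3.3]. In their experiments, a diagonal choice of $B_j$ is indeed faster than the scalar choice $\|A_j\|^2I$.

This paper asks how much of this advantage can be turned into a theorem. For regular splittings of matrices with a nonnegative inverse, a tighter splitting is never asymptotically slower [16]. No such sign structure is available here. The known upper bounds for cyclic methods [3,8] improve when the matrices are tightened, but they do not compare the actual speeds on a given problem. Neither do the rates derived from the Kurdyka–Łojasiewicz inequality [1,17].

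The closest negative result is due to Sun and Ye [13]. On a quadratic function of $J$ variables, exact cyclic minimization can need of order $J$ times more passes than gradient descent, and of order $J^2$ times more than its randomized version. Further worst-case bounds and a numerical study of step sizes are given in [9]. The gaps in [13] stay bounded when the number of blocks is fixed. We also draw on work that locates the numerical range of a product of projections [2,6,14], and on the fact that the powers of a nonnormal matrix need not follow its spectral radius [15].

Our main contribution is the exact order of the loss that preconditioning can cause. Consider quadratic problems with $J\ge3$ blocks, the cyclic order and a constant step $\gamma$. Let the target accuracy be $e^{-L}$ with $L\ge3$, and suppose that the method with the looser matrices needs at least $L\log L$ sweeps. Up to constants depending only on $\gamma$, the largest possible slowdown is

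$$
J^2L^{\theta},\qquad \theta=\frac2\pi\arctan\Big(\frac{\gamma}{2-\gamma}\cot\frac\pi J\Big).\tag{1}
$$

For $\gamma=1$, we have $\theta=1-2/J$. The worst case is attained by the two preconditioners compared in [1]. On our example, no block rule and no step-size schedule in a fixed interval $[\varepsilon,2-\varepsilon]$ removes the factor $L^\theta$. We also show that, in the same regime, every quadratic problem with condition number $\kappa$ needs at least of order $\kappa L^{1-\theta}$ sweeps, and that this bound is sharp. To the best of our knowledge, these results are new.

Section 2 fixes the notation and the complexity measures. The examples are built in Sect. 3, and the general bounds are proved in Sect. 4. Section 5 combines them to compare preconditioners, and Sect. 6 concludes.

## 2 Problem Statement

### 2.1 Matrix Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|y\|_B^2=y^*By$, and $\rho(\cdot)$ for the spectral radius. The real part and the absolute value of a matrix are taken entrywise.

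**Definition 1** The numerical range of a square matrix $G$ is $\mathcal W(G)=\{\xi^*G\xi:\xi\text{ complex},\ \|\xi\|=1\}$. Let $\vartheta\in\,]0,1[$. The matrix $G$ is *$\vartheta$-sectorial* if
$$|\operatorname{Im}w|\le\tan(\pi\vartheta/2)\operatorname{Re}w\qquad\text{for all }w\in\mathcal W(G).$$
It is *strictly* $\vartheta$-sectorial if, in addition, $0\notin\mathcal W(G)$.

Sectoriality is preserved by sums, adjoints and congruences. A strictly sectorial matrix is invertible, and its inverse is strictly sectorial with the same $\vartheta$. The Crouzeix–Palencia theorem [5] states that, for every function $\psi$ holomorphic in a neighborhood of $\mathcal W(G)$,

$$
\|\psi(G)\|\le(1+\sqrt2)\max_{\mathcal W(G)}|\psi|.\tag{2}
$$

**Definition 2** Let $S$ be the lower shift matrix of size $m$, and let $\vartheta\in\,]0,1[$. Write $(1-z)^\vartheta=1-\sum_{k\ge1}c_kz^k$, where $c_k>0$ and $\sum_kc_k=1$. We set $(I-S)^\vartheta=I-\sum_kc_kS^k$.

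This matrix is strictly $\vartheta$-sectorial, because

$$
\xi^*(I-S)^\vartheta\xi=\frac1{2\pi}\int_0^{2\pi}(1-e^{is})^\vartheta\Big|\sum_k\xi_ke^{iks}\Big|^2ds.\tag{3}
$$

Fractional powers of this kind are a known source of examples in operator theory [7,10].

### 2.2 Minimization Problem

Let $f$ and $h_1,\dots,h_J$ be proper lower-semicontinuous convex functions. Let $A$ be the matrix obtained by stacking the nonzero matrices $A_1,\dots,A_J$. The problem of [1] is to find

$$
\hat x=\operatorname*{argmin}_{x\in\mathbb R^N}\ f(x)+\sum_{j=1}^Jh_j(A_jx)+\frac12\|x-\tilde x\|^2.\tag{4}
$$

Its dual consists in minimizing

$$
\Phi(y)=\varphi(\tilde x-A^\top y)+\sum_{j=1}^Jh_j^*(y^j),\tag{5}
$$

where $\varphi$ is the Moreau envelope of $f^*$, so that $\nabla\varphi=\operatorname{prox}_f$. We assume that $\Phi$ has a minimizer and set $\Delta=\Phi-\min\Phi$.

A block-diagonal matrix $B=\operatorname{Diag}(B_1,\dots,B_J)$ is *admissible* if $B_j\succ0$ and $B_j\succeq A_jA_j^\top$ for all $j$. Algorithm (34) of [1] can be written as

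$$
\begin{cases}
x_n=\operatorname{prox}_f(\tilde x-A^\top y_n),\\[2pt]
y_{n+1}^{j_n}=\operatorname*{argmin}_v\ h_{j_n}^*(v)-\langle A_{j_n}x_n\mid v\rangle+\frac1{2\gamma_n}\|v-y_n^{j_n}\|_{B_{j_n}}^2,\\[2pt]
y_{n+1}^j=y_n^j\quad(j\ne j_n).
\end{cases}\tag{6}
$$

We consider in particular the scalar, diagonal and exact preconditioners

$$
B_j^{\rm s}=\|A_j\|^2I,\qquad B_j^{\rm d}=\operatorname{Diag}(|A_j||A_j^\top|\mathbf 1),\qquad B_j^{\rm e}=A_jA_j^\top.\tag{7}
$$

Each is admissible when it is invertible. The first two are formulas (68) and (69) of [1], where $B^{\rm s}$ is called the non-preconditioned choice.

Unless otherwise stated, the following assumption is in force.

**Assumption 1** There are $J\ge3$ blocks, they are visited cyclically in the order $1,\dots,J$, and $\gamma_n\equiv\gamma\in\,]0,2[$. The accuracy parameter satisfies $L\ge3$.

One pass through the blocks is called a *sweep*. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$. We set

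$$
a=\frac1\gamma-\frac12,\qquad b=\frac{\cot(\pi/J)}{2a}=\tan\frac{\pi\theta}2.\tag{8}
$$

Note that $cJ\le b\le CJ$ and $c\le\theta<1$.

**Definition 3** The *sweep count* $n_B(L)$ is the least $n\ge1$ such that $\Delta(y_{nJ})\le e^{-2L}\Delta(y_0)$ for every $y_0\in\operatorname{dom}\Phi$. The *condition number* $\kappa_B$ is the least $\kappa\geq0$ such that
$$\operatorname{dist}_B(y,\operatorname{Argmin}\Phi)^2\le2\kappa\Delta(y)\qquad\text{for every }y\in\operatorname{dom}\Phi,$$
where the distance is measured in $\|\cdot\|_B$. Either quantity is $+\infty$ if no such number exists.

Clearly, $B\preceq B'$ implies $\kappa_B\le\kappa_{B'}$.

**Definition 4** Problem (4) is *quadratic* if $\varphi$ and all the $h_j^*$ are polynomials of degree at most two and $\Phi$ is not constant.

For a quadratic problem, let $F=\nabla^2\varphi$, so that $0\preceq F\preceq I$. Let $H$ be the block-diagonal matrix with blocks $H_j=\nabla^2h_j^*$, and set $Q=AFA^\top+H$. Let $E$ be the strictly lower block-triangular part of $AFA^\top$.

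Fix a minimizer $\hat y$. By the optimality conditions in (6), a sweep from $y$ to $y^+$ satisfies $U(y^+-y)=-Q(y-\hat y)$, where $U=\gamma^{-1}B+H+E$. The error $Q^{1/2}(y-\hat y)$ has squared norm $2\Delta(y)$, and each sweep multiplies it by

$$
T_B=I-Q^{1/2}U^{-1}Q^{1/2},\qquad\text{acting on }\operatorname{ran}Q.\tag{9}
$$

Thus $n_B(L)$ is the least $n$ such that $\|T_B^n\|\le e^{-L}$. Moreover, $1/\kappa_B$ is the smallest eigenvalue of $Q^{1/2}B^{-1}Q^{1/2}$ on $\operatorname{ran}Q$.

In our examples, $f=0$, every $h_j$ is the indicator function of $\{0\}$, and $A$ is injective. Then $\hat x=0$, $\Delta(y_n)=\frac12\|x_n\|^2$, and

$$
x_{n+1}=(I-\gamma_nA_{j_n}^\top B_{j_n}^{-1}A_{j_n})x_n.\tag{10}
$$

Each of these maps is nonexpansive. Their product over a sweep is orthogonally similar to $T_B$, and we identify the two.

## 3 Proposed Construction

The example contains badly scaled constraints, which the non-preconditioned method almost ignores. Its error is then carried toward directions in which it decays quickly. The preconditioner enforces these constraints, and thereby confines the error to one direction in which it decays slowly.

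### 3.1 A Sectorial Matrix with a Slow Direction

**Lemma 1** *There is a real, strictly $\theta$-sectorial matrix $G$ of size $m=\lceil L\rceil+1$ such that*

$$
\|e^{-G}\|<e^{-L},\qquad 0<G_{11}\le\frac{40L^{1-\theta}}{b^2}.\tag{11}
$$

*Proof* Let $r=\lceil L\rceil$ and $G_0=5L(I-S)^\theta$, where $S$ has size $r$. The matrix $\operatorname{Diag}(e^{-1},\dots,e^{-r})$ has condition number at most $e^L$ and conjugates $S$ into $S/e$. Since $1-\sum_kc_ke^{-k}=(1-1/e)^\theta\ge1/2$, we get
$$\|e^{-G_0}\|\le e^{L}e^{-5L/2}<e^{-L}.$$

The sum of the entries of $(I-S)^{-\theta}$ is the coefficient of $z^{r-1}$ in $(1-z)^{-\theta-2}$. Hence
$$
\|(I-S)^{-\theta}\|\ge\frac{\mathbf 1^\top(I-S)^{-\theta}\mathbf 1}{r}=\prod_{k=2}^r\Big(1+\frac\theta k\Big)\ge\Big(\frac{r+1}2\Big)^\theta\ge\frac{L^\theta}2.
$$
The smallest singular value of $G_0$ is therefore at most $\sigma=10L^{1-\theta}$.

Set $P=(G_0+\sigma I)^{-1}$. Then $\|P\|\ge1/(2\sigma)$ and
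$$P=\sigma P^\top P+P^\top G_0^\top P.$$
Let $p$ be a real leading eigenvector of $P^\top P$ with $\|p\|^2=1/(4\sigma)$. Then $pp^\top\preceq\sigma P^\top P$, so $P-pp^\top$ is $\theta$-sectorial. For $\eta>0$, define
$$
P_\eta=\begin{pmatrix}P&\eta bp\\-\eta bp^\top&\eta^2\end{pmatrix}.
$$
With $u=p^\top\xi$, its quadratic form at the complex vector $(\xi,s)$ is
$$\xi^*(P-pp^\top)\xi+|u|^2+|\eta s|^2+2ib\operatorname{Im}(\bar u\eta s).$$
Since $2|u\eta s|\le|u|^2+|\eta s|^2$, the matrix $P_\eta$ is $\theta$-sectorial. Its symmetric part is positive definite, so $G_\eta=P_\eta^{-1}$ is strictly $\theta$-sectorial.

The vector $v=(bp,\eta)$ satisfies $G_\eta v=(0,1/\eta)$. Therefore
$$\frac{v^\top G_\eta v}{\|v\|^2}=\frac1{\|v\|^2}\le\frac{4\sigma}{b^2}.$$

As $\eta\to0$, $P_\eta$ tends to $P\oplus0$. It thus has one simple eigenvalue $\lambda_\eta$ tending to zero. This eigenvalue is real and positive, and its spectral projector stays bounded. Its contribution to $e^{-G_\eta}$ is $O(e^{-1/\lambda_\eta})$. Cauchy's formula on a fixed contour around the spectrum of $P$ then gives
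$$e^{-G_\eta}\to e^{-G_0-\sigma I}\oplus0.$$
Hence $\|e^{-G_\eta}\|<e^{-L}$ for small $\eta$. We let $G$ be the matrix of $G_\eta$ in a real orthonormal basis starting with $v/\|v\|$. □

### 3.2 Associated Minimization Problem

Let $G$ be given by Lemma 1, and let $G_{\rm sym}$ and $G_{\rm skew}$ be its symmetric and skew-symmetric parts. By sectoriality, the Hermitian matrix $G_{\rm sym}-iG_{\rm skew}/b$ is positive semidefinite. There is thus $K\in\mathbb C^{m\times m}$ with

$$
K^*K=\frac{a(1+b^2)}{2J}\Big(G_{\rm sym}-\frac ibG_{\rm skew}\Big).\tag{12}
$$

With $\omega=e^{2\pi i/J}$, define the real $J$-periodic sequences
$$
K_j=2\operatorname{Re}(\omega^jK),\qquad Z_j=2\operatorname{Re}\Big(\frac{\gamma\,\omega^{j+1}}{\omega-1+\gamma}K\Big),\qquad \Gamma_j=\gamma K_j^\top(K_j-Z_{j-1}).
$$
No column of $K$ vanishes, since the diagonal of $G$ is positive. After multiplying $K$ by a generic complex number of modulus one, no column of any $K_j$ vanishes either. We have

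$$
Z_j=(1-\gamma)Z_{j-1}+\gamma K_j,\qquad\sum_{j=1}^J\Gamma_j=G.\tag{13}
$$

The first identity follows by substitution. For the second, note that $\gamma(K_j-Z_{j-1})=2\operatorname{Re}(g\omega^jK)$, where
$$\frac1g=\frac1\gamma+\frac1{\omega-1}=a(1-ib).$$
Since $\sum_j\omega^{2j}=0$ for $J\ge3$, we get $\sum_j\Gamma_j=2J\operatorname{Re}(gK^*K)$. This equals $G$ by (12).

Now write $x=(\xi,z,\zeta)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ and $\xi'=(\xi_2,\dots,\xi_m)$. For small $t>0$, our problem is

$$
f=0,\qquad h_j=\iota_{\{0\}},\qquad A_jx=\big(z-tK_j\xi,\ \ t^2\xi',\ \ (1+t)\zeta\big).\tag{14}
$$

Each $A_j$ has full row rank, and $A$ is injective. Indeed, suppose that $Ax=0$. Then $\zeta=0$, and $\sum_jK_j=0$ gives $z=0$. Hence $K_j\xi=0$ for all $j$, so $\xi^\top G\xi=0$ by (13), and $\xi=0$.

In the rest of this section, the constants implicit in $O(\cdot)$ may depend on $J$, $\gamma$ and $L$, but not on $t$.

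For small $t$, we have $B_j^{\rm s}=(1+t)^2I$. On the three groups of rows of $A_j$, the entries of $B_j^{\rm d}$ are respectively
$$1+O(t^2),\qquad t^3\|K_je_l\|_1+t^4\quad(2\le l\le m),\qquad(1+t)^2.$$
In particular, $B^{\rm e}\preceq B^{\rm d}\preceq B^{\rm s}$ for small $t$.

Put $z=tw$. For both $B^{\rm s}$ and $B^{\rm d}$, the update (10) of block $j$ reads

$$
\begin{aligned}
\xi^+&=\xi+\gamma t^2K_j^\top D_j(w-K_j\xi)-\gamma\Omega_j\xi,\\
w^+&=w-\gamma D_j(w-K_j\xi),\qquad \zeta^+=(1-\gamma)\zeta.
\end{aligned}\tag{15}
$$

Here $D_j=I+O(t)$, and the diagonal matrix $\Omega_j$ satisfies

$$
\Omega_j=O(t^4)\ \text{ for }B^{\rm s},\qquad \Omega_j=\operatorname{Diag}\big(0,\ tW_j+O(t^2)\big)\ \text{ for }B^{\rm d},\tag{16}
$$

with $W_j=\operatorname{Diag}(1/\|K_je_l\|_1)_{2\le l\le m}\succ0$.

We use the coordinate $q=w-Z_{j-1}\xi$ before update $j$, and $q^+=w^+-Z_j\xi^+$ after it. By (13) and (15),

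$$
\begin{pmatrix}\xi^+\\q^+\end{pmatrix}=
\begin{pmatrix}I-t^2\Gamma_j-\gamma\Omega_j+O(t^3)&O(t^2)\\O(t)&(1-\gamma)I+O(t)\end{pmatrix}
\begin{pmatrix}\xi\\q\end{pmatrix}.\tag{17}
$$

Since $Z_J=Z_0$, the coordinates are the same at both ends of a sweep.

### 3.3 Sweep Counts

**Proposition 1** *For Problem (14), $n_{B^{\rm s}}(L)\to\infty$ as $t\to0$. For all sufficiently small $t$, we have $n_{B^{\rm s}}(L)\le\lceil t^{-2}\rceil$ and, for $B\in\{B^{\rm d},B^{\rm e}\}$,*

$$
n_B(L)\ \ge\ \frac{L}{-\log\rho(T_B)}\ \ge\ \frac{b^2L^\theta}{41}\,n_{B^{\rm s}}(L).\tag{18}
$$

*Proof* Let $\nu=(1-\gamma)^J$, and fix $\nu_1\in\,]|\nu|,1[$.

*Scalar preconditioner.* Multiplying the $J$ matrices (17) shows that a sweep acts on $(\xi,q)$ as
$$\begin{pmatrix}I-t^2G+O(t^3)&O(t^2)\\O(t)&\nu I+O(t)\end{pmatrix}.$$
Start from a unit vector $x_0$, and let a superscript count the sweeps. By nonexpansiveness, $\|\xi^{(k)}\|\le1$ for all $k$. Since $q^{(0)}=O(1/t)$, the second row gives $q^{(k)}=O(\nu_1^k/t+t)$. The first row then gives
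$$\xi^{(k+1)}=(I-t^2G)\xi^{(k)}+O(t^3+t\nu_1^k).$$

Let $n=\lceil t^{-2}\rceil$. The powers of $I-t^2G$ up to order $n$ are bounded uniformly in $t$, and the error terms sum to $O(t)$. Hence $\xi^{(n)}=e^{-G}\xi^{(0)}+O(t)$. Moreover, $z^{(n)}=t(q^{(n)}+Z_0\xi^{(n)})$ and $\zeta^{(n)}$ are $O(t)$. These estimates are uniform in $x_0$, so
$$\|T_{B^{\rm s}}^n\|\le\|e^{-G}\|+O(t)<e^{-L}$$
for small $t$. For each fixed $k$, we have $\xi^{(k)}\to\xi^{(0)}$ as $t\to0$. This proves that $n_{B^{\rm s}}(L)\to\infty$.

*Diagonal preconditioner.* Let $W=\gamma\sum_jW_j\succ0$. In the coordinates $(\xi_1,\xi',q)$, the product of the matrices (17) is
$$
\begin{pmatrix}
1-t^2G_{11}+O(t^3)&O(t^2)&O(t^2)\\
O(t^2)&I-tW+O(t^2)&O(t^2)\\
O(t)&O(t)&\nu I+O(t)
\end{pmatrix}.
$$
Subtract $(1-t^2s)I$, then divide the first row by $t^2$ and the second block row by $t$. Uniformly for bounded real $s$, the determinant of the resulting matrix is
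$$(s-G_{11})\det(-W)(\nu-1)^m+O(t).$$
By the intermediate value theorem, $T_{B^{\rm d}}$ has a real eigenvalue $1-t^2(G_{11}+o(1))$.

*Exact preconditioner.* Update $j$ is now $(1-\gamma)I+\gamma\Pi_j$, where $\Pi_j$ is the orthogonal projector onto $\ker A_j=\mathbb R(e_1,tK_je_1,0)$. The subspace $\{\xi'=0,\ \zeta=0\}$ is invariant. On this subspace, with $k_j=K_je_1$,
$$
\xi_1^+=\xi_1+\frac{\gamma t^2k_j^\top(w-k_j\xi_1)}{1+t^2\|k_j\|^2},\qquad 
w^+=(1-\gamma)w+\gamma k_j\frac{\xi_1+t^2k_j^\top w}{1+t^2\|k_j\|^2}.
$$
The sweep matrix in the coordinates $(\xi_1,q)$ thus has the form above, with the middle block row and column deleted. It again has an eigenvalue $1-t^2(G_{11}+o(1))$.

In the last two cases, $-\log\rho(T_B)\le t^2(G_{11}+o(1))$. Inequality (18) now follows from (11), from $n_{B^{\rm s}}(L)\le\lceil t^{-2}\rceil$, and from $\|T_B^n\|\ge\rho(T_B)^n$. □

*Remark 1*

1. The dimension of the example is $N=2\lceil L\rceil+3$, whatever the number of blocks.
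2. Since $-\log\rho(T_{B^{\rm s}})\ge L/n_{B^{\rm s}}(L)$, the asymptotic rates $-\log\rho$ also differ by a factor of at least $b^2L^\theta/41$. For fixed $J\geq3$ and $\gamma$, this factor can be made arbitrarily large.
3. If $y_0=0$, the dual iterates are bounded by a multiple of $\|\tilde x\|$, because their increments decay geometrically. For small $\tilde x$, they stay in the unit cube. The iterates are then unchanged if each $h_j$ is replaced by the $\ell_1$ norm, which is used for temporal regularization in [1].

### 3.4 Arbitrary Block Rules and Step Sizes

One may try to repair the preconditioned method by changing its order or its steps. The factor $L^\theta$ survives all such changes.

**Proposition 2** *Let $\varepsilon\in\,]0,1[$, and consider Problem (14) with $t$ sufficiently small, depending also on $\varepsilon$. Run (6) with $B^{\rm d}$ from $x_0=(e_1,0,0)$, using any indices $j_n$ and any steps $\gamma_n\in[\varepsilon,2-\varepsilon]$. If $\|x_n\|\le e^{-L}$, then*
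$$n\ge c\,\varepsilon L^\theta\cdot Jn_{B^{\rm s}}(L).$$

*Proof* Let $k=2\|Ke_1\|$. Then $\|K_je_1\|\le k$ for all $j$. By (11) and (12),
$$k^2=\frac{2a(1+b^2)G_{11}}{J}\le \frac{CL^{1-\theta}}{J}.$$
Consider the cone defined by
$$\xi_1>0,\qquad\|\xi'\|\le\sqrt t\,\xi_1,\qquad\|w\|\le3k\xi_1/\varepsilon.$$
It contains $x_0$. Take a point of this cone, normalized by $\xi_1=1$, and apply (15) with $\gamma_n$ in place of $\gamma$. For small $t$ and some $\beta>0$ independent of $t$,
$$
\xi_1^+\ge1-\frac{9k^2t^2}{\varepsilon},\qquad
\|w^+\|\le\frac{3k}\varepsilon-k+o(1),\qquad
\|(\xi')^+\|\le(1-\beta t)\sqrt t+O(t^2).
$$
These estimates are uniform in the block and in the step, so the cone is invariant for small $t$. It follows that $\|x_n\|\ge\exp(-10k^2t^2n/\varepsilon)$ for all $n$. We conclude by using $n_{B^{\rm s}}(L)\le\lceil t^{-2}\rceil$. □

### 3.5 Particular Case of Finite Termination

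Preconditioning can also destroy finite convergence. The next example uses Mirman's dilation of matrices whose numerical range lies in a triangle [11].

**Proposition 3** *Let $J=3$, $\gamma=1$ and $\tau\in\,]0,1[$. There is a quadratic problem with the following properties. The method with $B^{\rm s}$ reaches $\hat x$ in finitely many iterations from every initial point. The preconditioner $B^{\rm e}$ is diagonal and admissible, and $\rho(T_{B^{\rm e}})>\tau$.*

*Proof* Let $R_0=I-(I-S)^{1/4}$ have size $m$, and let $v=\mathbf 1/\sqrt m$. Then $R_0^m=0$. Moreover, $v^*R_0v=\sum_{k<m}c_k(1-k/m)$ tends to $1$ as $m\to\infty$. Fix $m$ such that $(v^*R_0v)^3>\tau$.

Let $\omega=e^{2\pi i/3}$. By (3), every $u\in\mathcal W(I-R_0)$ satisfies $|\arg u|\le\pi/8$ and $0<\operatorname{Re}u\le2^{1/4}$. Thus $\mathcal W(R_0)$ lies in the interior of the triangle with vertices $1,\omega,\bar\omega$. The same holds for
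$$R=D^{-1}R_0D^{-1},\qquad D=vv^*+(1-\delta)(I-vv^*),$$
if $\delta>0$ is small. Hence the matrices
$$X_k=\tfrac13(I+\bar\omega^kR+\omega^kR^*),\qquad k=0,1,2,$$
are positive semidefinite. They satisfy $\sum_kX_k=I$ and $\sum_k\omega^kX_k=R$. The maps $V_j:\xi\mapsto(\bar\omega^{jk}X_k^{1/2}\xi)_{0\le k\le2}$ are therefore isometries with $V_{j+1}^*V_j=R$.

Identify $\mathbb C^{3m}$ with $\mathbb R^{6m}$. By the spectral theorem, there is a real matrix $A_j$ with nonzero orthogonal rows such that $A_j^\top A_j=I-V_jD^2V_j^*$. Then $\|A_j\|=1$ and $\ker A_j=\mathbb CV_jv$. The matrix $A$ is injective, because $|v^*Rv|<1$. Take $f=0$ and $h_j=\iota_{\{0\}}$.

With $B^{\rm s}$, update $j$ is $V_jD^2V_j^*$. The product of the first $n$ updates is $V_nDR_0^{n-1}DV_1^*$, which vanishes for $n>m$. With $B^{\rm e}$, update $j$ is the projector onto $\mathbb CV_jv$. A sweep then has the eigenvalue $(v^*Rv)^3=(v^*R_0v)^3$. □

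## 4 Convergence Analysis

We now bound the sweep count in terms of the condition number. The first result holds for all convex problems. Its proof follows standard descent arguments, as in [3,8].

**Proposition 4** *For every admissible $B$,*
$$c\,\kappa_B\le n_B(L)\le C(1+J^2\kappa_B)L.$$

*Proof* Consider a sweep from $y\in\operatorname{dom}\Phi$ to $y^+=y+\delta$, with primal points $x_0,\dots,x_J$. The optimality condition in (6) is
$$A_jx_{j-1}-\gamma^{-1}B_j\delta^j\in\partial h_j^*(y^j+\delta^j).$$
Together with the descent lemma for $\varphi$, it gives

$$
\Delta(y)-\Delta(y^+)\ge a\|\delta\|_B^2.\tag{19}
$$

It also shows that the vectors $v^j=A_j(x_{j-1}-x_J)-\gamma^{-1}B_j\delta^j$ form a subgradient $v$ of $\Phi$ at $y^+$. Since $\operatorname{prox}_f$ is nonexpansive, $\|x_{j-1}-x_J\|\le\sqrt J\|\delta\|_B$. Thus $\|v\|_{B^{-1}}\le(J+1/\gamma)\|\delta\|_B$.

If $\kappa_B$ is finite, convexity gives $\Delta(y^+)\le\|v\|_{B^{-1}}\sqrt{2\kappa_B\Delta(y^+)}$. Hence
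$$\Delta(y^+)\le CJ^2\kappa_B\big(\Delta(y)-\Delta(y^+)\big),$$
which proves the upper bound.

Now suppose that $n=n_B(L)$ is finite. By (19) and the Cauchy–Schwarz inequality, the $B$-norms of the displacements in the first $n$ sweeps sum to at most $\sqrt{n\Delta(y_0)/a}$. For each further group of $n$ sweeps, this bound is multiplied by $e^{-L}$. The sequence $(y_{kJ})_k$ therefore converges to a point within distance $2\sqrt{n\Delta(y_0)/a}$ of $y_0$. This point is a minimizer by lower semicontinuity, so $\kappa_B\le2n/a$. □

For quadratic problems, the lower bound can be improved by a power of $L$. We need two lemmas. When $u=0$, the first one is the isoperimetric inequality for polygons, with its classical Fourier proof [12].

**Lemma 2** *Let $u_1,\dots,u_J$ be complex vectors, $u=\sum_ju_j$ and $s^2=\sum_j\|u_j\|^2$ with $s\ge0$. Then*
$$\Big|\operatorname{Im}\sum_{i<j}u_j^*u_i\Big|\le\frac{s^2}2\cot\frac\pi J+\sqrt J\,s\,\|u\|.$$

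*Proof* Suppose first that $u=0$. The partial sums $p_j=\sum_{i\le j}u_i$ are then $J$-periodic. Let $(\hat p_k)$ be their unitary discrete Fourier transform. The left-hand side equals
$$\Big|\operatorname{Im}\sum_jp_j^*p_{j-1}\Big|=\Big|\sum_k\sin\frac{2\pi k}J\,\|\hat p_k\|^2\Big|,$$
whereas $s^2=\sum_k4\sin^2(\pi k/J)\|\hat p_k\|^2$. The inequality follows term by term.

In general, write $u_j=\bar u_j+u/J$. Then $\sum_j\bar u_j=0$ and $\sum_j\|\bar u_j\|^2\le s^2$. Replacing the $\bar u_j$ by the $u_j$ changes the imaginary part by
$$\sum_j\frac{J+1-2j}{J}\operatorname{Im}(u^*\bar u_j),$$
whose modulus is at most $\sqrt J\,s\|u\|$. □

**Lemma 3** *If $G$ is strictly $\vartheta$-sectorial and $\|e^{-G}\|\le2e^{-L}$ with $L\ge3$, then*
$$\|G^{-1}\|\le50(1+1/\vartheta)L^{\vartheta-1}.$$

*Proof* Let $p=1/\vartheta$ and $\ell=L/(5(p+1))$. On the open right half-plane, which contains $\mathcal W(G)$, define
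$$\Psi(z)=z\chi^{p-1},\qquad\chi=\frac z{z+\ell}.$$
The argument of $\chi$ lies between $0$ and that of $z$. Hence, on $\mathcal W(G)$,
$$\operatorname{Re}\Psi(z)\ge0,\qquad|\Psi(z)|\le|z|^p\ell^{1-p}.$$

The point $\chi$ lies in the right half of the unit disk, so $|1-\chi^p|\le p|1-\chi|$. Writing $1-\chi^{p-1}=(1-\chi^p)-\chi^{p-1}(1-\chi)$, we obtain
$$|z-\Psi(z)|\le(p+1)|z||1-\chi|\le(p+1)\ell=L/5.$$
By (2) and $1+\sqrt2<5/2$,
$$\|e^{-\Psi(G)}\|\le\|e^{-G}\|\,\|e^{G-\Psi(G)}\|\le5e^{-4L/5}<\tfrac12.$$

On $\mathcal W(G)$, we also have
$$|1-e^{-\Psi(z)}|\le\min(2,|\Psi(z)|)\le2|\Psi(z)|^{\vartheta}\le2|z|\ell^{\vartheta-1}.$$
A second use of (2) gives $\|G^{-1}(I-e^{-\Psi(G)})\|\le5\ell^{\vartheta-1}$. Since $\|(I-e^{-\Psi(G)})^{-1}\|\le2$, we conclude that $\|G^{-1}\|\le10\ell^{\vartheta-1}$. □

We can now state the lower bound.

**Proposition 5** *For every quadratic problem and every admissible $B$,*

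$$
n_B(L)+L\log L\ \ge\ c\,\kappa_BL^{1-\theta}.\tag{20}
$$

*Proof* Write $T=T_B$ and $n=n_B(L)$, and work on the complexification of $\operatorname{ran}Q$.

*Step 1: the numerical range of $(I-T)^{-1}$.* Given a vector $v$ in this space, set
$$\delta=U^{-1}Q^{1/2}v,\qquad d=(I-T)v=Q^{1/2}\delta,\qquad u_j=F^{1/2}A_j^\top\delta^j.$$
Then $d^*v=\delta^*U\delta$. We also have $\sum_j\|u_j\|^2\le\|\delta\|_B^2$ and $\|\sum_ju_j\|\le\|d\|$. Moreover,

$$
\operatorname{Re}d^*v=\frac1\gamma\|\delta\|_B^2-\frac12\sum_j\|u_j\|^2+\frac12\delta^*H\delta+\frac12\|d\|^2\ \ge\ a\|\delta\|_B^2+\frac12\|d\|^2.\tag{21}
$$

This implies $\|T\|\le1$. It also shows that $d=0$ forces $\delta=0$, and thus $v=0$. Hence $R=(I-T)^{-1}$ exists.

Let $d$ be any unit vector and $v=Rd$. Set $w=d^*Rd$ and $r=a\|\delta\|_B^2$, so that $r\le\operatorname{Re}w$. Since $\operatorname{Im}w=\operatorname{Im}\sum_{i<j}u_j^*u_i$, Lemma 2 gives, for every $\eta>0$,
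$$
|\operatorname{Im}w|\le br+\sqrt{Jr/a}\le b(1+\eta)r+\frac{J}{4ab\eta}\le b(1+\eta)r+\frac3\eta.
$$
The last inequality uses $J\tan(\pi/J)\le3\sqrt3$.

Choose $\eta=1/\log L$ and $\Lambda=(1+3/b)\log L$, so that $1\le\Lambda\le C\log L$. Then $R+\Lambda I$ and its inverse $G$ are strictly $\vartheta$-sectorial, where
$$\vartheta=\tfrac2\pi\arctan\big(b(1+\eta)\big)\in[\theta,\theta+\eta].$$
In particular, $L^\vartheta\le eL^\theta$.

*Step 2: from powers to an exponential.* We have $G=g(T)$ with
$$g(z)=\frac{1-z}{1+\Lambda(1-z)}=\frac1\Lambda-\frac1{\Lambda(1+\Lambda-\Lambda z)}.$$
For $s>0$, the series $e^{-sg(z)}=\sum_kp_kz^k$ converges beyond the unit disk. Its coefficients are nonnegative and sum to $1$.

Let $z_0=e^{-1/\Lambda}$. Then $1-z_0\ge1/(2\Lambda)$, so $g(z_0)\ge1/(3\Lambda)$. With $s=3(n+\Lambda L)$, we get
$$\sum_{k<n}p_k\le z_0^{-n}e^{-sg(z_0)}\le e^{-L}.$$
Since $\|T\|\le1$ and $\|T^k\|\le e^{-L}$ for $k\ge n$, it follows that $\|e^{-sG}\|\le2e^{-L}$. Lemma 3, applied to $sG$, yields

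$$
\|R+\Lambda I\|\le C(n+L\log L)L^{\theta-1}.\tag{22}
$$

*Step 3: the condition number.* In Step 1, take for $d$ a unit eigenvector of $Q^{1/2}B^{-1}Q^{1/2}$ with eigenvalue $1/\kappa_B$. Then
$$1=d^*Q^{1/2}\delta\le\kappa_B^{-1/2}\|\delta\|_B.$$
By (21), $a\kappa_B\le\operatorname{Re}d^*Rd\le\|R+\Lambda I\|$. Together with (22), this proves (20). □

*Remark 2*

1. The bound (20) is sharp. For Problem (14), Propositions 1 and 4 give
$$cJ^2L^\theta n_{B^{\rm s}}(L)\le n_{B^{\rm d}}(L)\le C(1+J^2\kappa_{B^{\rm s}})L.$$
Since $n_{B^{\rm s}}(L)\to\infty$, we have $L\log L\le n_{B^{\rm s}}(L)\le C\kappa_{B^{\rm s}}L^{1-\theta}$ for small $t$.
2. For the unit step, the best possible dependence on the accuracy in this regime is therefore $L^{2/J}$, whereas a linear rate corresponds to $L$.

## 5 Application to the Choice of Preconditioners

### 5.1 The Cost of Tightening

**Proposition 6** *Suppose that Assumption 1 holds.*

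1. *For every problem (4) whose dual has a minimizer, and all admissible $B\preceq B'$,*
$$n_B(L)\le CJ^2L\,n_{B'}(L).$$
2. *If, in addition, the problem is quadratic and $n_{B'}(L)\ge L\log L$, then*
$$n_B(L)\le CJ^2L^\theta\,n_{B'}(L).$$
3. *For all $J$, $\gamma$ and $L$, there is a quadratic problem for which $B^{\rm e}\preceq B^{\rm d}\preceq B^{\rm s}$ are admissible, $n_{B^{\rm s}}(L)\ge L\log L$, and*
$$\min\{n_{B^{\rm d}}(L),\,n_{B^{\rm e}}(L)\}\ge cJ^2L^\theta\,n_{B^{\rm s}}(L).$$

*Proof* Since $\kappa_B\le\kappa_{B'}$, Proposition 4 gives $n_B(L)\le C(1+J^2\kappa_{B'})L$. For the first statement, we bound $\kappa_{B'}$ by $Cn_{B'}(L)$, using Proposition 4 again. For the second, Proposition 5 gives $\kappa_{B'}\le Cn_{B'}(L)L^{\theta-1}$, and we use $L\le n_{B'}(L)$. The third statement is Proposition 1 with $b\ge cJ$. □

*Remark 3* At any fixed accuracy, the worst loss over all convex problems is thus of order $J^2$. Some restriction on $n_{B'}(L)$ is needed in the second statement. Indeed, in Proposition 3 the count $n_{B^{\rm s}}(L)$ is bounded, while $n_{B^{\rm e}}(L)$ grows linearly in $L$.

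### 5.2 Two Blocks and Parallel Updates

For quadratic problems and $\gamma\le1$, three blocks are necessary for any substantial loss. If $J=2$ and $B\preceq B'$ are admissible, then $n_B(L)\le n_{B'}(L)+1$.

To see this, let $I_j$ be the injection of block $j$. Update $j$ multiplies the error by
$$S_j=I-Q^{1/2}I_j(\gamma^{-1}B_j+H_j)^{-1}I_j^\top Q^{1/2}.$$
If $S_j'$ is defined likewise from $B'$, then $0\preceq S_j\preceq S_j'\preceq I$. The spectral radius of a product of two positive semidefinite matrices is monotone in each factor. Therefore
$$\|T_B^{n+1}\|\le\|S_1^{1/2}S_2S_1^{1/2}\|^n=\rho(T_B)^n\le\rho(T_{B'})^n\le\|T_{B'}^n\|.$$

Problem (14) also bears on the comparison with the parallel algorithm (38) of [1]. With the smallest matrices allowed there, the parallel iteration has the eigenvalue $1-\gamma/(J\kappa_{B^{\rm s}})$. By Remark 2, it needs at least $cJL^\theta n_{B^{\rm s}}(L)$ iterations when $t$ is small. The gain from sequential updates can thus exceed any function of the number of blocks.

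## 6 Conclusion

We have determined how much tighter majorizing matrices can slow down the cyclic dual block-coordinate forward-backward algorithm with a constant step and at least three blocks. On quadratic problems for which the looser method needs at least $L\log L$ sweeps, the worst loss is of order $J^2L^\theta$. It is attained by the diagonal preconditioner of [1], so no general guarantee for that preconditioner can be better. Our examples are ill-conditioned and built for the purpose, and they do not contradict the gains measured on video sequences.

Two questions remain open. One is whether the threshold $L\log L$ can be lowered to a multiple of $L$. The other is which structural properties of imaging operators exclude the loss.
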